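\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\KL}{\mathrm{KL}}

\title{Side-Observations on Networks with Hidden Common Causes:\\
How Many Base-Arms Must Be Seen Together?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider stochastic bandits in which a bipartite network determines the base-arms that each action reveals, and each reward is an arbitrary known function of several base-arms. For independent base-arms, it suffices to explore according to a fractional cover of the individual base-arms. We ask what replaces this rule when the base-arms behind a reward are independent only given a hidden state with $r$ values. The answer is to cover all groups of
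\[
s_r=\max\{2r-1,\ 4r-6\}
\]
base-arms. 1) We prove that with smaller groups, no uniformly good policy can have regret bounded by the covering number times $\log T$, up to a factor independent of the network. 2) We give a policy that attains such a bound with groups of size $s_r$. 3) The policy rests on an extension of Hellinger subadditivity from product distributions to their mixtures, with a constant that depends only on $r$. For large $r$, the size $s_r$ is about twice the size $2r-1$ at which the mixture is identified. Rare events cause the excess: without them the exact answer is $2r-1$.
\end{abstract}

\section{Introduction}

In a multi-armed bandit problem with side-observations, one action supplies information about others. \citet{BLES} model this by a bipartite network between actions and random unknowns, called base-arms. An action reveals the base-arms adjacent to it, and its reward is a known function of some of them, its parents. Their policies explore according to a linear program (LP) that fractionally covers every base-arm. The coefficient of $\log T$ in the regret then scales with the value of this LP, which can be far smaller than the number of actions.

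The LP asks that each parent of an action be seen. It never asks that two parents be seen together. This is enough because the base-arms are independent, so observations made at different times can be assembled into a valid sample of the reward.

The applications behind the model often have common causes. Links in a communication network become slow together when a region is congested. Friends in a social network respond together when a topic is popular among them. Suppose that a promotion pays if at least one of two friends responds, and that both respond half of the time while neither does otherwise. The mean reward is $1/2$, but separately observed responses give the estimate $3/4$.

Under arbitrary dependence, nothing short of observing all the parents at once determines the mean reward in general. We study the case in between, where the parents of each action are independent given an unobserved state with at most $r$ values. How many base-arms must then be seen together? A natural guess is $2r-1$, since marginals of that size determine a mixture of $r$ product distributions. This guess is right for $r\le2$ and wrong for every larger $r$. We prove the following.

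\begin{itemize}
\item For every $s<s_r$, there are networks on which the regret of every uniformly good policy exceeds, by an arbitrarily large factor, the cost of covering all groups of $s$ base-arms. The sequence $s_r$ begins $1,3,6,10,14$.
\item The squared total variation distance between two mixtures of $r$ product distributions is bounded by the sum of the squared Hellinger distances of their marginals, over any fractional cover of the groups of size $s_r$. The constant depends only on $r$. We assume nothing about the dimension, the mixing weights or the separation of the components.
\item A policy that we call MLE-LP explores according to the LP for groups of size $s_r$. Its coefficient of $\log T$ is at most the value of that LP, up to a factor independent of the network. If the conditional probabilities are bounded away from zero, groups of size $2r-1$ are necessary and sufficient.
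\end{itemize}

\section{Related Work}

Bandits with side-observations were introduced by \citet{MS} and studied in the stochastic setting by \citet{Caron} and \citet{BES}. Sharper bounds were obtained by \citet{Eldowa}, \citet{CHZ} and \citet{KC}. In these works a side-observation is a complete sample of another action's reward, so our question does not arise. It arises in the bipartite model of \citet{BLES}, which is the closest earlier work, and whose LP is the case $r=1$ of ours. \citet{Soni} extend the LP approach to randomly available actions. \citet{Chen16} treat combinatorial bandits with general reward functions and also assume independent base-arms. \citet{Gupta} exploit correlations about which the learner has prior information. Here the dependence is unknown.

For mixtures of $r$ product distributions on $n$ bits, \citet{CM} prove robust identifiability: two mixtures at distance $\epsilon$ differ by $\mathrm{poly}(n,1/\epsilon,2^r)^{-O(r)}$ in some moment of order at most $2r$. Using this in a regret bound would cost a power of the number of parents. Our inequalities have no such factor, apply to arbitrary fractional covers, and have the optimal dependence on $\epsilon$. \citet{Gordon} recover the parameters of a mixture under separation assumptions, and \citet{Feng} study the computation of the distance between two mixtures. Dimension-free inequalities are known in two neighboring settings. \citet{DP} prove Hellinger subadditivity for Bayesian networks without hidden variables. \citet{Doss} compare the Hellinger distance between Gaussian location mixtures with bounded means to their moments of order at most $2r-1$. Our lower bound shows that the order $2r-1$ does not carry over to general mixtures of products.

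Several tools are borrowed. Removing components one at a time, starting from an extreme pair, is modeled on the induction of \citet{Nazarov} for exponential polynomials. The bounded tests in Lemma~\ref{lem:test} are a variant of the complex products of \citet{SZ}. Lemma~\ref{lem:box} is a weighted multilinear relative of the homogeneity theorem of \citet{Fox}. Matching moments with binomial weights is standard. The policy combines the elimination rounds of \citet{AO}, as used in the UCB-LP policy of \citet{BLES}, with the Hellinger analysis of maximum likelihood \citep{WS}.

\section{Problem Formulation}

There are $N$ base-arms, each with values in an alphabet of size $q\ge2$, and $K\ge2$ actions. The vectors $X(t)=(X_1(t),\dots,X_N(t))$ are independent over time, with a common unknown law. For a law $P$ and a set $V$ of coordinates, $P_V$ denotes the marginal on $V$. We write
\[
\|P-Q\|=\sum_x|P(x)-Q(x)|,\qquad H^2(P,Q)=\sum_x\Big(\sqrt{P(x)}-\sqrt{Q(x)}\Big)^2 .
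\]

\noindent{\bf Side-observation model:} Following \citet{BLES}, action $j$ reveals $X_i(t)$ for $i$ in a known set $V_j$. Its reward is a known function $f_j$, with values in $[0,1]$, of its parents $\cK_j\subseteq V_j$. Let $\lambda=\max_j|\cK_j|\ge1$.

\medskip
\noindent{\bf Hidden states:} A law of $X(t)$ belongs to $\cM_r$ if its marginal on each $\cK_j$ is a mixture of at most $r$ product laws. This includes a single hidden state for the whole network, and also separate states for separate communities. The subclass $\cM_r(\eta)$ requires that, in every component of these mixtures, every base-arm takes each value with probability at least $\eta$.

\medskip
\noindent{\bf Objective:} Let $\mu_j$ be the mean reward of action $j$, and let $T_j(T)$ count its plays up to time $T$. We consider laws with a unique optimal action, of mean $\mu^*$, and write $\Delta$ for the gap to the second best. The regret is
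\[
\Reg(T)=\sum_j(\mu^*-\mu_j)\,\bE[T_j(T)].
\]

\noindent{\bf Uniformly good policies:} As in \citet{LR}, a policy is uniformly good on a class if $\Reg(T)=o(T^b)$ for every $b>0$ and every such law in the class.

\begin{definition}
Sets $V_j$ with weights $w_j\ge0$ form an \emph{$s$-cover} of a set $I$ if
\[
\sum_{j:\,S\subseteq V_j}w_j\ge1\qquad\text{for every }S\subseteq I\text{ with }1\le|S|\le s .
\]
\end{definition}

The cost of covering groups of size $s$ is the value $z_s^*$ of the program
\begin{align*}
\mathrm{LP}_s:\ \min\ &\sum_jz_j\\
\text{subject to: }&(V_j,z_j)_j\text{ is an $s$-cover of }\cK_k\text{ for every action }k .
\end{align*}
We have $1\le z_s^*\le\min\{K,N^s\}$. The program $\mathrm{LP}_1$ is the fractional hitting set program of \citet{BLES}.

\section{Regret Lower Bound in the Presence of Hidden States}

We first show that groups smaller than $s_r$ do not control the regret, whichever policy is used.

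\begin{proposition}\label{prop:lower}
Let $1\le s<s_r$. There is $\Delta_r>0$ with the following property. For every $M$, there are a network with binary base-arms, reward functions, and a law in $\cM_r$ with $\Delta\ge\Delta_r$, on which every policy that is uniformly good on $\cM_r$ satisfies
\[
\liminf_{T\to\infty}\frac{\Reg(T)}{\log T}\ge Mz_s^* .
\]
If $s<2r-1$, the same holds with $\cM_r(1/4)$ in place of $\cM_r$.
\end{proposition}

\begin{proof}[Proof (Sketch)]
Consider a community of $m$ users and a promotion that pays if anyone responds. In $r-1$ quiet states, each user responds with probability of order $1/m$. Two choices of the quiet states can give mean rewards a constant apart, while their marginals on $s$ users differ by only $O(m^{-(2r-3)})$. In the remaining state, users respond by tossing fair coins. This makes every pattern on $s$ users common, so detecting the difference takes order $m^{4r-6}$ surveys. Covering all groups of size $s$ takes at most $m^s$. With many communities, playing each one directly is no cheaper. Appendix~\ref{app:lower} has the full proof.
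\end{proof}

\section{A Covering Inequality for Mixtures}

The next proposition, our main technical result, shows that no example needs larger groups than those above.

\begin{proposition}\label{prop:cover}
For every $r$ there is a constant $C_r\ge1$ such that the following holds. Let $P$ and $Q$ be mixtures of at most $r$ product laws on a finite product space with coordinate set $I$. Let $V_j\subseteq I$ and $w_j\ge0$.
\begin{enumerate}
\item[(a)] If $(V_j,w_j)_j$ is an $s_r$-cover of $I$, then
\begin{equation}\label{eq:main}
\|P-Q\|^2\le C_r\sum_jw_j\,H^2(P_{V_j},Q_{V_j}).
\end{equation}
\item[(b)] If it is a $(2r-1)$-cover, and every component gives each value of each coordinate probability at least $\eta$, then \eqref{eq:main} holds with the constant $C_r\eta^{1-2r}$.
\item[(c)] If it is a $(2r-1)$-cover, then $\|P-Q\|\le C_r\sum_jw_j\|P_{V_j}-Q_{V_j}\|$.
\end{enumerate}
The order of the cover cannot be lowered in (a), in (c), or in (b) with $\eta\le1/4$.
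\end{proposition}

\begin{proof}[Proof (Sketch)]
We remove the $2r$ components one at a time. This shows that $\|P-Q\|$ is witnessed by a product of at most $2r-1$ linear statistics on disjoint blocks of coordinates. Suppose that a set $V$ sees a fraction $\theta$ of a block. The block then contributes a factor $\theta$ to $H^2(P_V,Q_V)$ if its statistic has small variance. It contributes at least $\theta^2$ if a component removed earlier inflates the variance. Each power of $\theta$ uses one order of the cover.

Only the variance under one of $P$ and $Q$ matters, so the first two blocks use one order each. When all $2r-1$ blocks are present, a component that inflates the variance of a block can be removed inside that same block, and the first four use one order each. For $r\ge3$, both cases need at most $4r-6$ orders. Appendix~\ref{app:cover} has the full proof.
\end{proof}

\begin{remark}
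For binary coordinates and $\eta\le1/4$, the hypothesis of (b) is necessary, up to a constant, for every family of sets. Given $S$ with $1\le|S|\le2r-1$, place the first pair of laws of Appendix~\ref{app:lower}, with $t=|S|$, on $S$, and fair coins elsewhere. The two mixtures are a constant apart and agree on every $V_j\not\supseteq S$. So \eqref{eq:main} forces a constant weight on the sets that contain $S$.
\end{remark}

\section{MLE-LP policy}

Algorithm~\ref{alg} explores in proportion to the solution of $\mathrm{LP}_{s_r}$. For each action, it fits a mixture to the partial views of that action's parents. Let $\kappa=r(\lambda q+1)$. Let $\mathcal G_k(n)$ be the set of mixtures of $r$ product laws on $\cK_k$ whose mixing weights and conditional probabilities are multiples of $1/(2\kappa n)$.

\begin{algorithm}[ht]
\caption{MLE-LP}\label{alg}
\begin{algorithmic}
\STATE {\bf Input:} horizon $T$, the constant $C=C_r$, and an optimal solution $(z_j)$ of $\mathrm{LP}_{s_r}$, of value $z^*$.
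\STATE {\bf Initialization:} all actions are active.
\FOR{round $m=1,2,\dots$, until time $T$}
\STATE If only one action is active, play it until time $T$.
\STATE Set $\epsilon_m=2^{-m}$, $a_m=2Cz^*/\epsilon_m^2$ and $n_m=\big\lceil2a_m\big(\log(2KT^2)+\kappa\log(6a_m\kappa^2)\big)\big\rceil$.
\STATE {\bf Action Selection:} play $n_m$ independent actions $J_t$, each equal to $j$ with probability $z_j/z^*$.
\STATE {\bf Estimation:} for each active $k$, choose $Q\in\mathcal G_k(n_m)$ to maximize the likelihood of this round's observations $X_{V_{J_t}\cap\cK_k}(t)$, and set $\hat\mu_k=\bE_Qf_k$.
\STATE {\bf Action Elimination:} deactivate each $k$ with $\hat\mu_k<\max_{l\text{ active}}\hat\mu_l-2\epsilon_m$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:policy}
For every network, all reward functions, every law in $\cM_r$ and every $T$, the MLE-LP policy satisfies
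\[
\Reg(T)\le C_r'\,\frac{z^*_{s_r}}{\Delta^2}\Big(\log T+\lambda q\log\frac{\lambda qK}{\Delta}\Big),
\]
where $C_r'$ depends only on $r$. On $\cM_r(\eta)$, run the policy with $\mathrm{LP}_{2r-1}$, with $C=C_r(\eta/2)^{1-2r}$, and with candidates whose conditional probabilities are at least $\eta/2$. The same bound then holds with $z^*_{2r-1}$ and a constant that depends only on $r$ and $\eta$.
\end{proposition}

\begin{proof}[Proof (Sketch)]
Maximum likelihood makes the right side of \eqref{eq:main} small on each parent set. Hence all estimates in round $m$ are accurate to $\epsilon_m$. See Appendix~\ref{app:policy}.
\end{proof}

Restarting with horizons $2^{2^l}$, $l=0,1,\dots$, removes the need to know $T$ and multiplies the bound on the coefficient of $\log T$ by at most $4$. Together with Proposition~\ref{prop:lower}, this answers our question.

\begin{corollary}
Call $s\ge1$ sufficient for a class of laws if, for every network and all reward functions, some policy satisfies $\limsup_T\Reg(T)/\log T\le c(\Delta)\,z_s^*$ throughout the class, with one function $c$ for all networks and rewards. The smallest sufficient $s$ is $\max\{2r-1,4r-6\}$ for $\cM_r$. It is $2r-1$ for $\cM_r(\eta)$ when $0<\eta\le1/4$.
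\end{corollary}

\begin{remark}
Suppose that each action observes each base-arm independently with probability $p$, and that $Kp^s\ge8(s+1)\log N$. By the Chernoff bound, the weights $z_j=2/(Kp^s)$ are feasible for $\mathrm{LP}_s$ with probability at least $1-1/N$, and then $z_s^*\le2p^{-s}$. On these networks the coefficient of $\log T$ does not grow with $N$ or $K$, even if every reward depends on all the base-arms that its action observes.
\end{remark}

\section{Summary}

We determined the size of the groups of base-arms that an exploration LP must cover when rewards are subject to hidden states with $r$ values. It is $2r-1$ without rare events and $\max\{2r-1,4r-6\}$ in general.

These sizes are optimal over the class of all networks, and a particular network may admit a smaller regret. The regret lower bound uses a separate hidden state for each community. With one state for the whole network, our upper bounds still hold, but we do not determine whether adaptive exploration can use smaller groups. The constant $C_r$ given by our proof is very large, and the likelihood step is not computationally efficient.

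\appendix
\bigskip
\noindent The proofs below use Lemmas~\ref{lem:hell}--\ref{lem:test}, which are collected in Appendix~\ref{app:supp}. We write $x\lesssim y$ if $x\le cy$ for a constant $c$ that depends only on $r$, and $x\asymp y$ if also $y\lesssim x$. For weights $\omega_i$, we put $\omega(W)=\sum_{i\in W}\omega_i$.

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Let $\Phi_p$ be the law of $m$ independent Bernoulli$(p)$ variables. For $t\ge1$, the numbers $\beta_k=2^{1-t}\binom tk$, $0\le k\le t$, sum to one over even $k$ and over odd $k$. The sum $\sum_k(-1)^k\binom tk\phi(k)$ is a $t$-th finite difference, up to sign, and vanishes for polynomials $\phi$ of degree less than $t$.

\medskip
\noindent{\bf First pair, for $s<2r-1$.} Let $m=t=2r-1$ and $p_k=\frac14+\frac k{2t}$. Set
\[
P=\sum_{k\text{ even}}\beta_k\Phi_{p_k},\qquad Q=\sum_{k\text{ odd}}\beta_k\Phi_{p_k},\qquad f(x)=\prod_ix_i .
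\]
Each law has $r$ components, with conditional probabilities in $[1/4,3/4]$. Their marginals on fewer than $t$ coordinates coincide, and $\bE_Qf-\bE_Pf=2^{1-t}\,t!\,(2t)^{-t}>0$.

\medskip
\noindent{\bf Second pair, for $s<4r-6$.} Let $t=2r-3$ and let $m$ be large. Set
\[
P=\tfrac12\Phi_{1/2}+\tfrac12\sum_{k\text{ even}}\beta_k\Phi_{k/m},\qquad
Q=\tfrac12\Phi_{1/2}+\tfrac12\sum_{k\text{ odd}}\beta_k\Phi_{k/m},\qquad f(x)=\max_ix_i .
\]
Each law again has $r$ components. As $m\to\infty$,
\[
\bE_Qf-\bE_Pf=2^{-t}\sum_k(-1)^k\binom tk\Big(1-\frac km\Big)^m\longrightarrow2^{-t}(1-e^{-1})^t>0 .
\]
On a set $S$ of $s$ coordinates, every pattern has probability at least $2^{-s-1}$ under both laws. The two probabilities differ by a $t$-th finite difference, with step $1/m$, of a polynomial that does not depend on $m$. This difference is $O(m^{-t})$, so
\begin{equation}\label{eq:faint}
\KL(P_S\|Q_S)\le\sum_x\frac{(P_S(x)-Q_S(x))^2}{Q_S(x)}=O\big(m^{-(4r-6)}\big)=o(m^{-s}).
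\end{equation}

In either case, put $\Delta=(\bE_Qf-\bE_Pf)/2$ and $\varepsilon=\Delta/(Mm^s)$. Taking $m$ large in the second case, we have $\Delta\ge\Delta_r>0$, and $\KL(P_S\|Q_S)\le\varepsilon$ whenever $|S|=s$. Also $\KL(P\|Q)<\infty$, since $Q$ has full support.

\medskip
\noindent{\bf The network.} Arrange the base-arms in $n\ge\KL(P\|Q)/\varepsilon$ rows and $m$ columns. There are three kinds of actions.
\begin{itemize}
\item Action $k\in\{1,\dots,n\}$ observes row $k$ and earns $f$ of that row.
\item For each set of $s$ columns, a survey action observes those columns in all rows. It has no parents and earns the constant $\bE_Pf$.
\item Action $0$ observes nothing and earns the constant $\bE_Pf+\Delta$.
\end{itemize}
Unit weights on the surveys are feasible for $\mathrm{LP}_s$, so $z_s^*\le m^s$. Under the law $\nu$, let the rows be independent with law $P$. Then action $0$ is optimal and all other actions have gap $\Delta$. Let $\nu^k$ be obtained by giving row $k$ the law $Q$, which makes action $k$ the unique optimum. All these laws are in the required class.

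\medskip
\noindent{\bf Change of measure.} For any statistic $Z\in[0,1]$ of the first $T$ steps, the chain rule and data processing give \citep{GMS}
\[
\sum_j\bE_\nu[T_j(T)]\,\KL\big(\nu_{V_j}\|\nu^k_{V_j}\big)\ge\bE_\nu[Z]\log\frac1{\bE_{\nu^k}[Z]}-\log2 .
\]
Take $Z=T_0(T)/T$. For a uniformly good policy, $\bE_\nu Z\to1$ and $\bE_{\nu^k}Z=o(T^{b-1})$ for all $b>0$. Writing $T_{\rm sur}$ for the total number of surveys, we obtain
\[
\bE_\nu[T_k(T)]\,\KL(P\|Q)+\bE_\nu[T_{\rm sur}]\,\varepsilon\ge(1-o(1))\log T .
\]
Average over $k$ and use $\KL(P\|Q)/n\le\varepsilon$. The expected number of suboptimal plays is at least $(1-o(1))\varepsilon^{-1}\log T$. Hence $\liminf\Reg(T)/\log T\ge\Delta/\varepsilon=Mm^s\ge Mz_s^*$. \qed

\section{Proof of Proposition~\ref{prop:cover}}\label{app:cover}

The orders are optimal by the two pairs of Appendix~\ref{app:lower}. Indeed, give unit weight to every set of $s$ coordinates. The right sides vanish for the first pair. For the second pair, the right side of \eqref{eq:main} tends to zero, by \eqref{eq:faint} and $H^2\le\KL$.

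We turn to the inequalities. Let $R=2r$ and write $P-Q=\sum_{a=1}^Rc_aP^a$. Here the $P^a$ are product laws, each index $a$ belongs to one of the two \emph{sides} $P$ and $Q$, and $|c_a|\le1$. Assume that $\delta=\|P-Q\|>0$. Let $\bE_a$ denote expectation under $P^a$, and put $h_i(a,b)=H^2(P^a_i,P^b_i)$.

\subsection*{Step 1: removing one component}

Let $A$ be a set of components and $b\in A$. A \emph{probe for $A$ centered at $b$} consists of a block $B$ of coordinates, an erasure probability, functions $g_i$, and weights $\omega_i\ge0$ for $i\in B$. Each coordinate in $B$ is independently replaced by a blank with the erasure probability, which may be zero, and $g_i$ is a function of the resulting $i$-th coordinate. We require that, after erasure,
\begin{equation}\label{eq:probe}
|g_i|\le2,\qquad\bE_bg_i=0,\qquad\bE_bg_i^2+h_i(a,b)\le\omega_i\quad(a\in A),\qquad\omega(B)\lesssim1 .
\end{equation}
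By Lemma~\ref{lem:hell}(i), a probe also satisfies
\begin{equation}\label{eq:moments}
|\bE_ag_i|+\bE_ag_i^2\lesssim\omega_i\qquad(a\in A).
\end{equation}

\begin{lemma}\label{lem:peel}
Let $D=\sum_{a\in A}\alpha_aP^a_J$, where $J\subseteq I$ and the $\alpha_a$ are real. Either $\|D\|\lesssim|\sum_a\alpha_a|$, or there is a probe for $A$, with block $B\subseteq J$, such that
\[
\|D\|\lesssim\Big\|\sum_{a\in A}\alpha_a\Big(\sum_{i\in B}\bE_ag_i\Big)P^a_{J\setminus B}\Big\| .
\]
\end{lemma}

\begin{proof}
Let $L=\max_{a,b\in A}\sum_{i\in J}h_i(a,b)$ and $\bar h_i=\max_{a,b\in A}h_i(a,b)$, both computed before erasure. Then $\sum_{i\in J}\bar h_i\le R^2L$.

\emph{Case $L\ge4R$.} Let $b,b'$ attain $L$. Since $h_i\le2$, we can greedily choose disjoint blocks $B_a\subseteq J$, $a\in A$, each with $\sum_{i\in B_a}h_i(b,b')\ge L/(2R)$. Let $\Pi_a$ be the operator on measures that replaces the coordinates in $B_a$ by a fresh sample from $P^a$. These operators are commuting contractions, and $\Pi_a$ fixes $P^a_J$. Hence $\prod_{a\in A}(\mathrm{Id}-\Pi_a)D=0$. Expanding the product shows that $\|D\|\le2^R\|D_{J\setminus B}\|$ for one of the blocks $B=B_a$.

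For $i\in B$, let $\psi_i$ be the function of Lemma~\ref{lem:hell}(iii) for the pair $(P_i^{b'},P_i^b)$. Put
\[
\tau=\sum_{i\in B}(\bE_{b'}\psi_i-\bE_b\psi_i)\ge\frac L{2R}\ge2 .
\]
Keep each coordinate of $B$ with probability $1/\tau$, which divides every $h_i$ by $\tau$. On a kept coordinate, set $g_i=\psi_i-\bE_b\psi_i$ and $g_i'=\bE_{b'}\psi_i-\psi_i$. On a blank, set both to zero. With $\omega_i=3\bar h_i/\tau$, these are probes centered at $b$ and at $b'$. For every $a$ we have $\sum_{i\in B}(\bE_ag_i+\bE_ag_i')=1$. By the triangle inequality, one of the two probes retains half of $\|D_{J\setminus B}\|$.

\emph{Case $L<4R$.} For $E\subseteq A$, define
\[
D^E=\sum_{a\in A}\alpha_a\bigotimes_{i\in J}\Big(P_i^a+\frac1{|A|}\sum_{b\in E}(P^b_i-P^a_i)\Big).
\]
The $a$-th term is unchanged when $a$ is added to or removed from $E$. Therefore $\sum_E(-1)^{|E|}D^E=0$. As $D^\emptyset=D$, some nonempty $E$ has $\|D^E\|\ge2^{-R}\|D\|$. For this $E$, put
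\[
\nu_i=\frac1{|E|}\sum_{b\in E}P_i^b,\qquad D(u)=\sum_a\alpha_a\bigotimes_{i\in J}\big(\nu_i+u(P_i^a-\nu_i)\big).
\]
Then $D^E=D(1-|E|/|A|)$ and $\|D(0)\|=|\sum_a\alpha_a|$. So either the first alternative holds, or the derivative satisfies $\|D'(u)\|\gtrsim\|D\|$ for some $0\le u\le1-1/R$.

In the latter case, let a random block $B$ contain each coordinate independently with probability $1-u$. With $\nu_B=\bigotimes_{i\in B}\nu_i$, the product rule gives
\[
(1-u)D'(u)=\bE_B\sum_a\alpha_a\,\Lambda^a_B\otimes P^a_{J\setminus B},\qquad
\Lambda^a_B=\sum_{i\in B}(P^a_i-\nu_i)\otimes\nu_{B\setminus\{i\}} .
\]
Fix $B$ for which the inner sum has norm $\gtrsim\|D\|$. As a function of $(x_B,x_{J\setminus B})$, it is a sum of at most $R$ products. Lemma~\ref{lem:box} gives an indicator function $\phi(x_B)$ with
\[
\Big\|\sum_a\alpha_a\Lambda^a_B(\phi)\,P^a_{J\setminus B}\Big\|\gtrsim\|D\| .
\]
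Let $\psi_i(x_i)$ be the integral of $\phi-\bE_{\nu_B}\phi$ against $\nu_{B\setminus\{i\}}$. Then $|\psi_i|\le1$ and $\bE_{\nu_i}\psi_i=0$, and Bessel's inequality gives $\sum_i\bE_{\nu_i}\psi_i^2\le1$. Moreover,
\[
\Lambda_B^a(\phi)=\sum_{i\in B}\bE_a\psi_i=\frac1{|E|}\sum_{b\in E}\sum_{i\in B}\bE_a(\psi_i-\bE_b\psi_i).
\]
So for some $b\in E$, the functions $g_i=\psi_i-\bE_b\psi_i$ give the required bound. Since $P_i^b\le R\nu_i$, they form a probe with no erasure and $\omega_i=R\,\bE_{\nu_i}\psi_i^2+\bar h_i$.
\end{proof}

\subsection*{Step 2: a witness for the distance}

Apply Lemma~\ref{lem:peel} repeatedly, starting with $P-Q$. Each application makes the coefficient of the center zero, and we discard that component. The first alternative holds at the latest when one component remains. It fails at the start, because $\sum_ac_a=0$.

After renumbering the components, we obtain $d$ probes on disjoint blocks $B_1,\dots,B_d$, where $1\le d\le R-1$. Probe $l$ is a probe for $\{l,\dots,R\}$ centered at $l$, and
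\[
\Big|\sum_ac_a\prod_{l=1}^d\sum_{i\in B_l}\bE_ag_i\Big|\gtrsim\delta .
\]
From now on all laws are taken after erasure, while $\delta$ keeps its original value. Erasure cannot increase the distances between marginals, so lower bounds on them transfer to the original laws.

Apply Lemma~\ref{lem:box} to the function $(i_1,\dots,i_d)\mapsto\sum_ac_a\prod_l\bE_ag_{i_l}$. After enlarging the weights, shrinking the blocks, and possibly changing the sign of the first probe, we still have \eqref{eq:probe}. In addition, $\omega_i>0$, $\omega(B_l)\asymp1$, and
\begin{equation}\label{eq:witness}
\sum_ac_a\prod_{l=1}^d\bE_ag_{i_l}\gtrsim\delta\prod_{l=1}^d\omega_{i_l}
\qquad\text{for all }(i_1,\dots,i_d)\in B_1\times\dots\times B_d .
\end{equation}

The cover enters through one observation. Let $U_1,\dots,U_n$ be subsets of the blocks, with repetitions allowed, such that $\omega(U_k)\gtrsim1$ and $1\le n\le s\le s_r$. For any $s$-cover,
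\begin{equation}\label{eq:sum}
\sum_jw_j\prod_{k=1}^n\omega(V_j\cap U_k)
=\sum_{i_1\in U_1,\dots,i_n\in U_n}\omega_{i_1}\cdots\omega_{i_n}\sum_{j:\,i_1,\dots,i_n\in V_j}w_j\ \gtrsim\ 1 .
\end{equation}

\subsection*{Step 3: parts (b) and (c), and part (a) for $d\le R-2$}

Fix $V\subseteq I$, and put $W_l=V\cap B_l$ and $\theta_l=\omega(W_l)$. We may assume that all $\theta_l>0$, as otherwise the bounds of this step are trivial. Summing \eqref{eq:witness} gives
\[
\sum_ac_a\prod_l\bE_a\Big[\sum_{i\in W_l}g_i\Big]\gtrsim\delta\prod_l\theta_l .
\]
For $l=1,\dots,d$ in turn, use Lemma~\ref{lem:test} and \eqref{eq:moments} to replace the $l$-th sum by a bounded function $G_l(x_{W_l})$. In that lemma, $\alpha_a$ is $c_a$ times the means of the other $d-1$ factors. It vanishes for $a<l$, because $\bE_aG_a=0$. The product $G=\prod_lG_l$ then satisfies
\begin{equation}\label{eq:G}
|\bE_PG-\bE_QG|\gtrsim\delta\prod_l\theta_l,\qquad|G_l|\le2,\qquad\bE_aG_l^2\lesssim\theta_l\quad(a\ge l).
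\end{equation}
Thus $\|P_V-Q_V\|\gtrsim\delta\prod_l\theta_l$, and \eqref{eq:sum} proves (c).

For (b), let $\bar g_i$ be the average of $g_i$ over the erasure. It has the same means as $g_i$, and $\bE_l\bar g_i^2\le\omega_i$ for $i\in B_l$. Hence $\bar g_i^2\le\omega_i/\eta$ pointwise. The functions $\sqrt{\eta/\theta_l}\,\bar g_i$, $i\in W_l$, are therefore bounded by $1$, and their second moments sum to at most $1$. For $a\ge l$, their absolute means sum to $\lesssim\sqrt{\theta_l}\lesssim1$. Applying Lemma~\ref{lem:test} to these functions in the same way gives
\[
2H(P_V,Q_V)\ge\|P_V-Q_V\|\gtrsim\delta\prod_l\sqrt{\eta\theta_l}
\]
for the original laws. Squaring and using \eqref{eq:sum} proves (b).

For (a), assume by symmetry that component $1$ belongs to $P$. Every component $a$ of $Q$ then has $a\ge2$, so $\bE_QG^2\lesssim\prod_{l\le\min(d,2)}\theta_l$. Lemma~\ref{lem:hell}(ii) and \eqref{eq:G} give
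\[
H^2(P_V,Q_V)\gtrsim\delta^2\prod_{l\le\min(d,2)}\theta_l\prod_{2<l\le d}\theta_l^2 .
\]
If $d\le R-2$, then $r\ge2$ and the right side has degree at most $2+2(R-4)=4r-6$ in the $\theta_l$. In that case \eqref{eq:sum} proves (a).

\subsection*{Step 4: part (a) for $d=R-1$}

Now only component $R$ contributes to \eqref{eq:witness}. So $\bE_Rg_i$ has a constant sign on each block, and the numbers $\sigma_l=\min_{i\in B_l}|\bE_Rg_i|/\omega_i$ satisfy
\begin{equation}\label{eq:sigma}
\sigma_l\lesssim1,\qquad|c_R|\prod_l\sigma_l\gtrsim\delta .
\end{equation}
Put $h_i^a=h_i(a,R)$ and $\rho_a(W)=\min\{1,\sum_{i\in W}h_i^a\}$.

\medskip
\noindent{\bf Masks.} Classify the coordinates of each block by the order relations among the numbers $4\omega_i,h_i^1,\dots,h_i^R$, and keep only the class of largest weight. If one coordinate carries at least half of the remaining weight, keep only that coordinate and call the block \emph{atomic}. Otherwise split the block into two parts $B_l'$ and $B_l''$, each of weight $\gtrsim1$.

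Component $a$ \emph{masks} a non-atomic block if $h_i^a>4\omega_i$ on it. Atomic blocks have no masks. For $i\in B_l$ and $a\ge l$, \eqref{eq:probe} gives $h_i^a\le2h_i(a,l)+2h_i(R,l)\le4\omega_i$. So block $l$ can only be masked by components $a<l$.

Let $\Sigma$ be a side. A block is \emph{$\Sigma$-clear} if no component of $\Sigma$ masks it. A mask $a$ of block $l$ is a \emph{$\Sigma$-partner} of $l$ if $h_i^a\ge h_i^{a'}$ on the block for all $a'\in\Sigma$. The mask with the largest $h_i^a$ is a partner for both sides. The largest mask belonging to $\Sigma$, if there is one, is also a $\Sigma$-partner.

\medskip
\noindent{\bf Claim.} \emph{For some side $\Sigma$, the set $\{1,\dots,\min(d,4)\}$ can be partitioned into singletons $\{l\}$ with block $l$ $\Sigma$-clear, and pairs $\{a,l\}$ with $a$ a $\Sigma$-partner of $l$.}

\smallskip
Recall that component $1$ belongs to $P$, so the blocks $l\le2$ are $Q$-clear. If at most one block with $l\le4$ is not $Q$-clear, take $\Sigma=Q$, pair that block (if any) with a partner, and leave the rest single.

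Otherwise neither block $3$ nor block $4$ is $Q$-clear. Component $2$ must then belong to $Q$, and it is a $Q$-partner of $3$. Let $e\in\{1,2,3\}$ be the largest mask of block $4$.
\begin{itemize}
\item If $e=3$, take $\Sigma=Q$ and the partition $\{1\},\{2\},\{3,4\}$.
\item If $e=1$, take $\Sigma=Q$ and the partition $\{1,4\},\{2,3\}$.
\item If $e=2$, take $\Sigma=P$ and the pair $\{2,4\}$. The only component of $P$ that can mask block $3$ is $1$. If it does, add the pair $\{1,3\}$. If it does not, add $\{1\}$ and $\{3\}$.
\end{itemize}
This proves the claim. Fix this side and partition, and make each $l>4$ a singleton. None of these choices depends on $V$.

\medskip
\noindent{\bf One test for each part.} Fix $V$. For each part of the partition we construct a function $\Gamma$ with $|\Gamma|\le4$ that has mean zero under the components in that part. Different parts use disjoint subsets of $V$. Define the \emph{strength} of $\Gamma$ as
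\[
\min\{u,\ u^2/v\},\qquad\text{where }u=|\bE_R\Gamma|\text{ and }v=\max_{a\in\Sigma}\bE_a\Gamma^2 .
\]
The product of these functions has mean zero under every component except $R$. Its means under $P$ and $Q$ thus differ by $|c_R|\prod u$, and its second moment under the mixture $\Sigma$ is at most $\prod v$. By Lemma~\ref{lem:hell}(ii) and $|c_R|\le1$,
\begin{equation}\label{eq:strength}
H^2(P_V,Q_V)\gtrsim c_R^2\times(\text{product of the strengths}).
\end{equation}

We use two kinds of functions of a set $W\subseteq B_l$. First, Lemma~\ref{lem:test} with $\alpha_R=1$ and all other $\alpha_a=0$ gives a function $G_W$. Second, let $\psi$ be the function of Lemma~\ref{lem:hell}(iii) for $(P^R_W,P^a_W)$, and set $\Psi_W^a=\psi-\bE_a\psi$. Both are bounded by $2$. For every component $a'$,
\begin{align*}
\bE_lG_W&=0,&|\bE_RG_W|&\gtrsim\sigma_l\,\omega(W),&\bE_{a'}G_W^2&\lesssim\omega(W)+\rho_{a'}(W),\\
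\bE_a\Psi^a_W&=0,&\bE_R\Psi^a_W&\gtrsim\rho_a(W),&\bE_{a'}(\Psi_W^a)^2&\lesssim\rho_a(W)+\rho_{a'}(W).
\end{align*}
The last column follows from the second moments under component $R$ and Lemma~\ref{lem:hell}(i),(iv). Below we assume that $\theta,\theta',\theta''$ are positive, since otherwise the final bound is trivial.

\emph{A singleton $\{l\}$.} Take $\Gamma=G_W$ with $W=V\cap B_l$, and let $\theta=\omega(W)$. Since $v\le4$, the strength is always $\gtrsim\sigma_l^2\theta^2$. If the block is $\Sigma$-clear, it is $\gtrsim\sigma_l^2\theta$. Indeed, $v\lesssim\theta$ for a non-atomic clear block, while $\theta\gtrsim1$ for an atomic one.

\emph{A pair $\{a,l\}$, with $a$ a partner of $l$.} Let $W'=V\cap B_l'$ and $W''=V\cap B_l''$ have weights $\theta'$ and $\theta''$. Put $\rho'=\rho_a(W')$ and $\rho''=\rho_a(W'')$. Since $a$ is a mask, $\rho'\gtrsim\theta'$ and $\rho''\gtrsim\theta''$. Consider the two candidates
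\[
\Gamma=G_{W'}\Psi^a_{W''}\qquad\text{and}\qquad\Gamma=G_{W''}\Psi^a_{W'} .
\]
They have $u\gtrsim\sigma_l\theta'\rho''$ and $u\gtrsim\sigma_l\theta''\rho'$ respectively, so both have $u\gtrsim\sigma_l\theta'\theta''$. Since $a$ is a $\Sigma$-partner, both have $v\lesssim\rho'\rho''$. Their values of $u^2/v$ are therefore at least a constant times
\[
\sigma_l^2\,\theta'^2\,\frac{\rho''}{\rho'}\qquad\text{and}\qquad\sigma_l^2\,\theta''^2\,\frac{\rho'}{\rho''} .
\]
The geometric mean of these is $\sigma_l^2\theta'\theta''$. So one candidate has strength $\gtrsim\sigma_l^2\theta'\theta''$. Block $a$ is not used.

\medskip
\noindent{\bf Conclusion.} Insert the strengths in \eqref{eq:strength} and use \eqref{eq:sigma}, including $\sigma_a\lesssim1$ for the unused blocks. We obtain
\[
H^2(P_V,Q_V)\gtrsim\delta^2\prod_{k=1}^n\omega(V\cap U_k),
\]
where the sets $U_k$ are blocks or their parts $B_l',B_l''$, and do not depend on $V$. Each index $l\le4$ contributes one factor, and each later index contributes two. Hence $n=\min(d,4)+2\max(d-4,0)$. With $d=2r-1$, this is $1$ for $r=1$, $3$ for $r=2$, and $4r-6$ for $r\ge3$. So $n=s_r$, and \eqref{eq:sum} completes the proof. \qed

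\section{Proof of Proposition~\ref{prop:policy}}\label{app:policy}

Fix a round $m$ and an action $k$. Write $n=n_m$ and $a=a_m$, and let $P$ be the true law on $\cK_k$. The grid $\mathcal G_k(n)$ has at most $(3\kappa n)^\kappa$ elements.

Let $M=2\kappa n$. For a probability vector $p$ on $u\le M$ points, the numbers $\lceil(M-u)p(x)\rceil/M$ sum to at most one. So some probability vector on the grid dominates $(1-u/M)p$. Rounding all parameters of $P$ in this way gives $Q^\circ\in\mathcal G_k(n)$ with
\[
Q^\circ\ge\Big(1-\frac rM\Big)\Big(1-\frac qM\Big)^\lambda P\ge\Big(1-\frac1{2n}\Big)P\ge e^{-1/n}P .
\]
If the conditional probabilities of $P$ are at least $\eta$, those of $Q^\circ$ are at least $\eta/2$.

For a law $Q$ on $\cK_k$, let $\tilde Q$ be the resulting law of one observation $(J,X_{V_J\cap\cK_k})$. The sets $V_j\cap\cK_k$ with weights $z_j$ form a cover of $\cK_k$ of the required order. If $|\bE_Qf_k-\mu_k|>\epsilon_m$, Proposition~\ref{prop:cover} gives
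\[
H^2(\tilde P,\tilde Q)=\frac1{z^*}\sum_jz_jH^2\big(P_{V_j\cap\cK_k},Q_{V_j\cap\cK_k}\big)\ge\frac{\epsilon_m^2}{Cz^*}=\frac2a .
\]
Apply Markov's inequality to the square root of the likelihood ratio. The probability that such a $Q$ has likelihood at least that of $Q^\circ$ is at most
\[
\Big(\bE_{\tilde P}\sqrt{\tilde Q/\tilde Q^\circ}\Big)^n\le e^{1/2}\Big(1-\tfrac12H^2(\tilde P,\tilde Q)\Big)^n\le2e^{-n/a}.
\]
Since $\log(3\kappa n)\le\log(6a\kappa^2)+n/(2a\kappa)$, a union bound over the grid yields
\[
\mathbb P\big(|\hat\mu_k-\mu_k|>\epsilon_m\big)\le2\exp\Big(\kappa\log(6a\kappa^2)-\frac n{2a}\Big)\le\frac1{KT^2}.
\]

There are at most $T$ rounds. So with probability at least $1-1/T$, every estimate is accurate, and the opposite event contributes at most $1$ to the regret. When all estimates are accurate, the optimal action stays active. Every other action is eliminated by the first round $m^*$ with $4\epsilon_{m^*}<\Delta$. Hence $\Reg(T)\le1+\sum_{m\le m^*}n_m$. The $a_m$ grow geometrically, $a_{m^*}\le128\,Cz^*/\Delta^2$, and $1\le z^*\le K$. This gives the stated bound. \qed

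\section{Supplementary Material}\label{app:supp}

The first lemma lists standard properties of the Hellinger distance.

\begin{lemma}\label{lem:hell}
Let $P,Q$ be laws on a finite set, $H=H(P,Q)$, and $g$ a real function. Put $u=|\bE_Pg-\bE_Qg|$.
\begin{enumerate}
\item[(i)] $u\le H\big(\sqrt{\bE_Pg^2}+\sqrt{\bE_Qg^2}\big)$ and $\sqrt{\bE_Pg^2}\le\sqrt{\bE_Qg^2}+\|g\|_\infty H$.
\item[(ii)] If $u>0$, then $H^2\ge\min\{u/(2\|g\|_\infty),\ u^2/(16\,\bE_Qg^2)\}$.
\item[(iii)] The function $\psi=(P-Q)/(P+Q)$, with $0/0=0$, satisfies $|\psi|\le1$ and
$\bE_P\psi-\bE_Q\psi=\bE_P\psi^2+\bE_Q\psi^2\in[H^2,2H^2]$.
\item[(iv)] For product laws, $H^2\asymp\min\{1,\sum_iH^2(P_i,Q_i)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from the Cauchy--Schwarz and triangle inequalities in $\ell_2$. It gives $u\le2H\sqrt{\bE_Qg^2}+\|g\|_\infty H^2$, and hence (ii). Both expressions in (iii) equal $\sum(P-Q)^2/(P+Q)$, and $P+Q\le(\sqrt P+\sqrt Q)^2\le2(P+Q)$. Part (iv) follows from $1-H^2/2=\prod_i(1-H^2(P_i,Q_i)/2)$.
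\end{proof}

\begin{lemma}\label{lem:box}
Let $\Lambda\ne0$ be a function on a product $B_1\times\dots\times B_d$ of disjoint finite sets. Suppose that $\Lambda$ is a sum of $k$ products of real functions of one variable, where $d,k\lesssim1$. Let $\omega\ge0$ be weights with $\omega(B_l)\lesssim1$. Then there are weights $\omega'\ge\omega$, subsets $B_l^*\subseteq B_l$ on which $\omega'>0$ and $\omega'(B_l^*)\asymp1$, and a sign, such that
\[
\pm\Lambda(i_1,\dots,i_d)\gtrsim\|\Lambda\|\prod_l\omega'_{i_l}\qquad\text{on }B_1^*\times\dots\times B_d^* .
\]
In particular, the sum of $\Lambda$ over this box has absolute value $\gtrsim\|\Lambda\|$.
\end{lemma}

\begin{proof}
Normalize so that $\|\Lambda\|=1$. Auerbach's lemma states that a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Take such a basis $(e_{l,j})_j$ for the span of the $l$-th factors in $\ell_1(B_l)$. By the Hahn--Banach theorem, the coordinate functionals are sums against functions bounded by $1$. So the coefficients of $\Lambda$ in the product basis lie in $[-1,1]$.

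For $i\in B_l$, put $\omega_i'=\omega_i+\sum_j|e_{l,j}(i)|$. Discard the indices of weight zero, where $\Lambda$ vanishes, and set $y_i=(e_{l,j}(i)/\omega_i')_j$. Then $\|y_i\|_1\le1$ and
\[
\Lambda(i_1,\dots,i_d)=\tilde\Lambda(y_{i_1},\dots,y_{i_d})\prod_l\omega'_{i_l},
\]
where $\tilde\Lambda$ is multilinear and $|\tilde\Lambda(y_1,\dots,y_d)|\le\prod_l\|y_l\|_1$.

Let $\tau=\big(2\prod_l\omega'(B_l)\big)^{-1}\gtrsim1$. Partition each unit ball into $\lesssim1$ cells of diameter at most $\tau/(2d)$. This partitions the domain into $\lesssim1$ boxes, on each of which $\tilde\Lambda$ varies by at most $\tau/2$. The boxes on which $|\tilde\Lambda|\le\tau$ throughout carry at most half of $\|\Lambda\|$. So some other box carries mass $\gtrsim1$. On it, $\tilde\Lambda$ has a constant sign and absolute value at least $\tau/2$. Since $|\tilde\Lambda|\le1$ and $\omega'(B_l)\lesssim1$, each side of this box has weight $\asymp1$.
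\end{proof}

\begin{lemma}\label{lem:markov}
Let $\alpha_a$ and $\zeta_{a,i}$ be complex numbers, for $a\le R$ and $i$ in a finite set $W$, with $\sum_i|\zeta_{a,i}|\le1$ for every $a$. Write
\[
F(t)=\sum_{a=1}^R\alpha_a\prod_{i\in W}(1+t_i\zeta_{a,i})=\sum_{S\subseteq W}F_S\prod_{i\in S}t_i .
\]
Then $\sum_i|F_{\{i\}}|\lesssim\max_{t\in[0,1]^W}|F(t)|$.
\end{lemma}

\begin{proof}
Let $m_k=\sum_{|S|=k}|F_S|$ and $m=\max_km_k$. We may assume $m>0$. For $k\ge R$ and distinct $i_1,\dots,i_k$,
\[
\sum_a\alpha_a\prod_{l=1}^R(\zeta_{a,i_l}-\zeta_{l,i_l})\prod_{l=R+1}^k\zeta_{a,i_l}=0,
\]
because the factor $l=a$ vanishes. Expand, solve for $F_{\{i_1,\dots,i_k\}}$, and sum absolute values over all ordered tuples. This gives
\[
k!\,m_k\le\sum_{j=1}^R\binom Rj(k-j)!\,m_{k-j}\le2^R(k-1)!\,m .
\]
So $m=m_k$ for some $k\le2^R$. If $k=0$, then $m=|F(0)|$ and we are done.

Otherwise, a random coloring gives a partition of $W$ into $k$ classes such that the sets $S$ with one element in each class contribute at least $k!\,k^{-k}m$ to $m_k$. On these sets, the real and imaginary parts of $F_S$ are sums of at most $2^kR$ real products. Lemma~\ref{lem:box}, applied to one of them, gives disjoint sets $B_1^*,\dots,B_k^*$ with
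\[
\Big|\sum_{i_1\in B_1^*,\dots,i_k\in B_k^*}F_{\{i_1,\dots,i_k\}}\Big|\ge cm,
\]
where $c\in(0,1]$ depends only on $r$.

Put $u=c/4$. For $E\subseteq\{1,\dots,k\}$, let $t^E$ equal $u$ on $\bigcup_{l\in E}B_l^*$ and $0$ elsewhere. The sum $\sum_E(-1)^{k-|E|}F(t^E)$ retains exactly the terms $F_Su^{|S|}$ for which $S\subseteq\bigcup_lB_l^*$ meets every $B_l^*$. Therefore
\[
2^k\max|F|\ge cmu^k-m\sum_{j>k}u^j\ge\tfrac12cmu^k .
\]
Hence $m_1\le m\lesssim\max|F|$.
\end{proof}

\begin{lemma}\label{lem:test}
Let $(P^a)_{a\in A}$ be at most $R$ product laws, and let $b\in A$. Let functions $g_i(x_i)$, $i\in W$, satisfy $|g_i|\le2$, $\bE_bg_i=0$, and
\[
\sum_{i\in W}\big(|\bE_ag_i|+\bE_ag_i^2\big)\le\theta\lesssim1\qquad(a\in A).
\]
For any real numbers $(\alpha_a)_{a\in A}$, there is a real function $G(x_W)$ such that $|G|\le2$, $\bE_bG=0$, $\bE_aG^2\lesssim\theta$ for all $a\in A$, and
\[
\Big|\sum_a\alpha_a\bE_aG\Big|\gtrsim\Big|\sum_a\alpha_a\sum_{i\in W}\bE_ag_i\Big| .
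\]
\end{lemma}

\begin{proof}
After dividing the $g_i$ by a constant, assume that $|g_i|\le1$ and $\theta\le1$. Neither side of the conclusion depends on $\alpha_b$, so assume also that $\sum_a\alpha_a=0$. Put
\[
\gamma_i=\sqrt{1-g_i^2}-1+\sqrt{-1}\,g_i,\qquad\zeta_{a,i}=\bE_a\gamma_i .
\]
Then $|1+\gamma_i|=1$ and $\sum_i|\zeta_{a,i}|\le\theta$. For $t\in[0,1]^W$, the function $\phi=\prod_i(1+t_i\gamma_i)$ has $|\phi|\le1$. In the notation of Lemma~\ref{lem:markov},
\[
\sum_a\alpha_a\bE_a\phi=F(t),\qquad\sum_a\alpha_a\sum_i\bE_ag_i=\mathrm{Im}\sum_iF_{\{i\}} .
\]
Choose $t$ to maximize $|F(t)|$. As $\bE_a\phi$ is a product of the numbers $1+t_i\zeta_{a,i}$ in the unit disc, we have $|1-\bE_a\phi|\le\theta$. It follows that $\bE_a|\phi-1|^2\le2\,\mathrm{Re}(1-\bE_a\phi)\le2\theta$. By Lemma~\ref{lem:markov}, the real or the imaginary part of $\phi-\bE_b\phi$ has all the required properties.
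\end{proof}

\end{document}
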